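# The Cost of the Conditional Set in Model-Free Variable Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional screening aims at predictors that affect the response only jointly. We determine how weak a conditional signal can be used when the predictors are arbitrarily dependent. Suppose that, whenever the selected variables are insufficient, one more variable explains at least $\delta$ and at least a fraction $1/k$ of the remaining signal. For Lipschitz models, the logarithm of the required sample size is then of order $k\log\{e/(k\delta)\}\log(1/\delta)$. A forward procedure with no tuning parameter attains this order. Our main result is that efficient procedures pay the same cost even when the number of active predictors is bounded, unless sparse noisy parities are easy to learn. Exhaustive search then handles signals of order $n^{-\kappa}$, but efficient screening stops at order $\log\log n/\log n$. Even if the explained variance is exactly submodular, it stops at $\exp\{-\Theta(\sqrt{\log n})\}$ in polynomial dimension. For Gaussian predictors, we show that polynomially small signals can be used in nearly linear time.

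## 1. Introduction

Screening replaces a search over subsets of $p$ predictors by a computation that is nearly linear in $p$. Fan and Lv (2008) introduced it for linear models, and Li et al. (2012) and Shao and Zhang (2014) gave model-free versions. These methods rank predictors marginally, so they can overlook variables that act only jointly.

Two remedies are to condition on a given set (Barut et al., 2016) and to grow that set by forward selection (Wang, 2009). Fang et al. (2022) developed a kernel measure for model-free conditional screening. They proved that conditional signals of order $n^{-\kappa}$ are retained. Their measure characterizes conditional mean independence when the candidate is independent of the conditional set. They asked for a method that does not require tuning the size of that set.

Under general dependence, the main guarantee is that of Azadkia and Chatterjee (2021). Their forward procedure finds a sufficient set if every insufficient set can be improved by a fixed amount $\delta$. Huang et al. (2022) and Chatterjee et al. (2026) proved analogues for kernel and conditional mean measures. Azadkia and Chatterjee suggested that $\delta$ might be allowed to decrease more slowly than $1/\log n$, and that going further would need new ideas. Related costs of large conditional sets arise in graphical models (Bresler, 2015; Gao and Aragam, 2021).

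Two questions therefore remain. Can an efficient model-free method use signals of order $n^{-\kappa}$, at least when only a few predictors are active? And does it help if the explained variance has diminishing returns, the usual justification for greedy selection (Das and Kempe, 2011)?

Our contributions are as follows. First, we give a forward procedure without tuning parameters and prove that its rate is minimax optimal. Second, under a standard hardness conjecture, we show that bounded sparsity does not improve this rate for any efficient procedure. This holds even if every active predictor is visible given every conditional set. For continuous predictors, even exact submodularity does not give a polynomial rate. Third, we recover polynomial rates for correlated Gaussian predictors, so the obstruction requires non-Gaussian dependence.

Several ingredients are known. The upper bound uses the usual greedy potential argument, and the minimax bound is in the spirit of Comminges and Dalalyan (2012). Hiding information in a conditioning variable whose values never repeat is familiar from conditional independence testing (Canonne et al., 2018; Shah and Peters, 2020). Hard problems with hints that only a large sample reveals appear in Decatur et al. (1999) and Servedio (2000). For linear models, Gao and Aragam (2025) give a computational barrier governed by restricted eigenvalues. The new step here is to disguise a hard problem as a smooth regression that satisfies the signal condition for all conditional sets at once.

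Section 2 introduces the signal conditions. Section 3 gives the procedure and its sure screening property. Section 4 states the lower bounds, and Section 5 concludes. All proofs are in the appendix.

## 2. General methodology

**Notations.** We observe $n$ independent copies of $(\boldsymbol X,Y)$, where $\boldsymbol X=(X_1,\dots,X_p)$ and $|Y|\le1$. For $S\subseteq[p]=\{1,\dots,p\}$, write $S+j=S\cup\{j\}$ and
$$m=E(Y|\boldsymbol X),\quad m_S=E(Y|\boldsymbol X_S),\quad V(S)=Em_S^2,\quad R(S)=E(m-m_S)^2 .$$
Call $S$ *sufficient* if $R(S)=0$. When the minimal sufficient set is unique, returning a sufficient set is the sure screening property. A *sign* is a random variable with values $\pm1$.

### 2.1 Conditional Signal and Depth

**A motivating example.** Let $m$ be a product of $s$ signs, each read from one active predictor. Suppose that every predictor, active or not, also carries a faint trace of this product. Forward selection then picks inactive variables, each of which explains a fraction of what remains. By the time the active variables stand out, the conditional set is much larger than $s$. We ask whether a better algorithm can avoid paying for this set.

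**Definition 1.** The conditional signal of $X_j$ given $\boldsymbol X_S$ is
$$\omega(j|S)=E(m_{S+j}-m_S)^2=V(S+j)-V(S)=R(S)-R(S+j).$$

By the Cauchy–Schwarz inequality,
$$\omega(j|S)\ge\big[E\{(Y-m_S)\,g(\boldsymbol X_S,X_j)\}\big]^2\quad\text{whenever }|g|\le1. \tag{2.1}$$
If $X_j$ is independent of $\boldsymbol X_S$, the measure of Fang et al. (2022) is the supremum of this expectation over the unit ball of a kernel space. For kernels bounded by one, its square is therefore at most $\omega(j|S)$.

Let $0<\delta\le1$ and $1\le k\le1/\delta$. We use the following conditions.

**(A1)** Every insufficient $S$ satisfies $\max_j\omega(j|S)\ge\max\{\delta,R(S)/k\}$.

**(A2)** One of the following holds.

- (a) Each predictor takes values in $q$ known levels, where $q\ge7$.
- (b) $\boldsymbol X\in[0,1]^p$ and every $m_S$ is $L$-Lipschitz in the Euclidean norm, where $L\ge1$. In this case put $q=7L/\delta$.

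**Definition 2.** The *depth* is $\Delta=k\log\{e/(k\delta)\}$.

The depth increases with $k$, so $\log(e/\delta)\le\Delta\le1/\delta$.

**Remark 1.** For $k=1/\delta$, (A1) is the conditional mean version of the condition of Azadkia and Chatterjee (2021). At the other extreme, suppose that $V$ is *submodular*, meaning that $\omega(j|S)$ is nonincreasing in $S$. Let $D$ be a sufficient set of size $s$, each member of which has signal at least $\delta$ given all other predictors. Then $R(S)\le\sum_{j\in D\setminus S}\omega(j|S)$, so (A1) holds with $k=s$.

### 2.2 Empirical Estimator

Let $\pi$ partition the range of $\boldsymbol X_S$ into $J$ cells. Let $n_c$ and $\bar Y_c$ be the count and mean response in cell $c$. Define
$$\widehat V_\pi(S)=\frac1n\sum_c n_c\bar Y_c^2,\qquad V_\pi(S)=E\{E(Y|\text{cell})^2\}.$$
The difference $V(S)-V_\pi(S)$ is the squared $L^2$ distance from $m_S$ to the functions that are constant on cells.

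**Lemma 1.** If $J\le n\delta^2/48^2$, then
$$P\{|\widehat V_\pi(S)-V_\pi(S)|>\delta/8\}\le\exp(-n\delta^2/2048).$$

Under (A2)(a), take the cells to be the combinations of levels. Under (A2)(b), split each coordinate into $\lfloor n^{1/(2|S|)}\rfloor$ equal intervals. Write $\widehat V(S)$ for the resulting estimator.

## 3. Forward Conditional Screening

### 3.1 Sure Screening Property

**Algorithm 1.** Start from $S=\emptyset$. Repeat $\lfloor\frac12\log_2n\rfloor$ times: add to $S$ an index $j\notin S$ maximizing $\widehat V(S+j)$. Return the final set $\widehat S$.

The algorithm uses none of $k,\delta,L$ or the sparsity. It takes $O(np\log^2n)$ operations.

**Theorem 1.** Under (A1) and (A2), if $n\ge q^{8\Delta}$, then
$$P(\widehat S\text{ is sufficient})\ge1-p^{4\Delta}\exp(-n\delta^2/2048).$$
This bound tends to one as $n\to\infty$ if $\log p\le n^{1/3}$.

**Remark 2.** Exhaustive search can do much better. Suppose also that some sufficient set has fixed size $s$. Let $\delta=n^{-\kappa}$ with $\kappa<\min(1/s,1/4)$, and let $\log p\le n^{1/3}$. On sets of size $s$, the approximation error is $O(n^{-1/s})$. Lemma 1 then gives $|\widehat V-V|\le\delta/4$ on all of them, with probability tending to one. Insufficient sets have $R\ge\delta$, so the maximizer of $\widehat V$ over these sets is sufficient.

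### 3.2 Extension to Gaussian Predictors

For Gaussian predictors, a conditional set acts through at most $s$ linear combinations. It can therefore have polynomial size.

**Theorem 2.** Fix $s$, $L$ and $\xi\in(0,1)$, and let $\log p\asymp n^\xi$. Suppose $\boldsymbol X\sim N(0,\Sigma)$, where $\Sigma$ is unknown, has unit diagonal and satisfies $\lambda_{\min}(\Sigma)\ge1/n$. Let $m$ be an $L$-Lipschitz function of $s$ predictors. Assume (A1) with $k=1/\delta$ and $\delta=n^{-\kappa}$, where
$$0<\kappa<\min\{\xi,\ (1-\xi)/3,\ 2/(s+4)\}.$$
Given $s$ and $\kappa$, a forward procedure with running time $p^{1+o(1)}$ returns a sufficient set of size $\lceil4/\delta\rceil$ with probability tending to one.

## 4. Lower Bounds

Throughout this section, $n\to\infty$ and $\log p\le n\le p$. We fix $q\ge48$ in case (A2)(a) and $L\ge48$ in case (A2)(b).

A procedure *screens* a class of laws if it returns at most $p/2$ indices which, under each law in the class, are sufficient with probability at least $3/4$. The response is binary in all our constructions, so the bounds also apply to screening for the whole conditional distribution.

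### 4.1 Minimax Bound

**Theorem 3.** There is an absolute constant $c>0$ with the following property. If $k\ge5$, $\delta\ge1/n$ and $n\le q^{c\Delta}$, then for large $n$ no procedure screens the laws satisfying (A1) and (A2).

For $\log p\le n^{1/3}$, Theorems 1 and 3 give the weakest usable signal $\delta$:

| | $q$ levels | Lipschitz |
|---|---|---|
| $k=1/\delta$ | $\Theta(\log q/\log n)$ | $\Theta(\log\log n/\log n)$ |
| $k\ge5$ fixed | $n^{-\Theta(1/(k\log q))}$ | $\exp\{-\Theta(\sqrt{(\log n)/k})\}$ |

Thus the rate $1/\log n$ mentioned by Azadkia and Chatterjee is optimal for categorical predictors. It is unattainable for Lipschitz models on the unit cube.

### 4.2 Computational Bounds under Sparsity

The laws behind Theorem 3 have order $\Delta$ active predictors. Our main theorem shows that efficient procedures meet the same threshold with a bounded number. We also strengthen (A1).

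**(A3)** There is a sufficient set $D$ with $|D|\le s$ such that, for every insufficient $S$ and every $j\in D\setminus S$,
$$\omega(j|S)\ge\max\{\delta,R(S)/k\},\qquad E\,\mathrm{Cov}\{Y,\varphi(X_j)\,|\,\boldsymbol X_S\}\ge\delta .$$
Here $\varphi$ is a known function with $|\varphi|\le1$, specified in Appendix C.

In the problem $\mathrm{Parity}(s,\eta)$, one receives independent examples $(\boldsymbol A,b)$. The vector $\boldsymbol A$ is uniform on $\{\pm1\}^p$, and $b$ is $\prod_{j\in D}A_j$ flipped with probability $\eta$. The task is to find the unknown set $D$ of size $s$.

For $\eta=p^{-o(1)}$, known algorithms take time $p^{\Omega(s)}$ (Valiant, 2015; Chen et al., 2025). It is conjectured that no exponent independent of $s$ is possible. The reductions below are unconditional, and the conjecture turns them into lower bounds.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Fix $s$, and let $k\ge14400s$, $\delta\ge1/n$ and $n\le q^{c\Delta}$. Suppose a procedure with running time $\mathcal T$ screens the laws satisfying (A2) and (A3). Then $\mathrm{Parity}(s,\eta)$, with $\eta=\min(k\delta,1/128)$, can be solved with probability tending to one in time $O\{(\mathcal T+np)\log p\}$.

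**Remark 3.** The noise rate is constant when $k=1/\delta$. It is $p^{-o(1)}$ whenever $n=p^{o(1)}$, as in ultrahigh dimension. For $k\ge14400s$, the table therefore also gives the computational thresholds under bounded sparsity. By Remark 2, these are not the statistical thresholds.

**Remark 4.** The second inequality in (A3) says that one known test function in (2.1) detects every active predictor, with the same sign for every conditional set. So the hardness does not come from choosing $\omega$ as the measure of dependence.

The next result treats the most favorable case for greedy selection.

**Theorem 5.** Fix $s\ge2$ and let $\delta=\exp(-6\sqrt{\log p})$. Consider the laws satisfying (A2)(b) for which

- $V$ is submodular on all subsets of $[p]$, and
- some sufficient $D$ of size $s$ has $\omega(j|S)\ge\delta$ for all $S$ and all $j\in D\setminus S$.

If a procedure screens these laws in time $\mathcal T$, then $\mathrm{Parity}(s,\delta)$ can be solved with probability tending to one in time $O\{(\mathcal T+np)\log p\}$.

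When $p$ is polynomial in $n$, this matches Theorem 1 up to the constant in $\exp\{-\Theta(\sqrt{\log n})\}$.

If $s$ may be a small multiple of $\log n$, a worst-case complexity assumption suffices.

**Theorem 6.** Fix $q\ge48$ and $c_0,C_0>0$. Let $n=\lceil\log^3p\rceil$, $s=\lfloor c_0\log n\rfloor$ and $\delta=1/k=c/\log n$, with $c$ as in Theorem 4. Suppose a polynomial-time procedure returns a sufficient set of size at most $C_0\log n$, with probability at least $3/4$, under every law satisfying (A2)(a) and (A3). Then every problem in W[1] has a randomized fixed-parameter algorithm.

For $c_0\le1/(2\log q)$, exhaustive search solves this screening problem by Lemma 1. Algorithm 1 solves it once $\delta\ge8\log q/\log n$.

## 5. Conclusion

Under arbitrary dependence, the size of the conditional set need not be tuned. Growing it to $\frac12\log_2n$ variables is optimal up to a constant factor in the logarithm of the sample size. Under the stated hardness assumptions, efficient procedures must pay for the inactive variables that forward selection would pick, even if they never select them.

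Our constants do not match, and the categorical lower bounds do not cover binary predictors. It also remains open whether exact submodularity helps when $p$ is superpolynomial in $n$.

## Appendix

### A. Proofs of the Upper Bounds

**Proof of Lemma 1.** Let $g$ range over the functions with values in $[-1,1]$ that are constant on cells. Then $V_\pi$ and $\widehat V_\pi$ are the maxima of the population and sample means of $2Yg-g^2$. Their difference is at most the uniform deviation of these means.

The expected uniform deviation is at most $3\sum_c\sqrt{P(c)/n}\le3\sqrt{J/n}\le\delta/16$. Changing one observation changes it by at most $4/n$. By the bounded differences inequality, it exceeds its mean by $\delta/16$ with probability at most $\exp(-n\delta^2/2048)$. ∎

**Lemma 2.** Assume (A1), and suppose $|\widehat V(S)-V(S)|\le\delta/4$ whenever $1\le|S|\le4\Delta$. Then forward selection reaches a sufficient set within $4\Delta$ steps.

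*Proof.* The selected variable has signal within $\delta/2$ of the largest one. So each step from an insufficient set reduces $R$ by at least $\frac12\max(\delta,R/k)$. Since $R(\emptyset)\le1$, we have $R\le k\delta$ after $\lceil2k\log\{1/(k\delta)\}\rceil$ steps. After $\lceil2k\rceil$ further steps, $R=0$. The total is at most $2\Delta+2\le4\Delta$. ∎

**Proof of Theorem 1.** Since $q\ge7$ and $\Delta\ge\log(e/\delta)$, we have $n^{1/4}\ge49^\Delta\ge49/\delta$. Each set with $|S|\le4\Delta$ has at most $\sqrt n\le n\delta^2/48^2$ cells, so Lemma 1 applies.

In case (a), $V_\pi=V$. In case (b), each coordinate has at least $\lfloor q\rfloor\ge6L/\delta$ intervals. Hence
$$0\le V(S)-V_\pi(S)\le L^2\,4\Delta\,\{\delta/(6L)\}^2\le\delta/9 .$$
There are at most $p^{4\Delta}$ such nonempty sets, and $4\Delta\le\frac12\log_2n$. A union bound and Lemma 2 prove the inequality. The last assertion follows from $n\delta^2\ge49^2\sqrt n$. ∎

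**Proof of Theorem 2.** Write $m=f(\boldsymbol X_D)$ and $\boldsymbol X_D=\Gamma\boldsymbol X_S+\boldsymbol e$, with $\boldsymbol e$ independent of $\boldsymbol X_S$. Then $m_S=f_S(\Gamma\boldsymbol X_S)$, where $f_S(u)=Ef(u+\boldsymbol e)$ is $L$-Lipschitz. Each coordinate of $\Gamma\boldsymbol X_S$ has variance at most one. The entries of $\Gamma$ are therefore at most $\sqrt n$ in absolute value.

Consider all $s\times|S|$ matrices $\widetilde\Gamma$ with entries in $n^{-2}\mathbb Z\cap[-n,n]$. Cover $[-\log n,\log n]^s$ by a grid of cubes of side $\sqrt\delta/\log n$. Each $\widetilde\Gamma$ defines a partition according to the cube containing $\widetilde\Gamma\boldsymbol X_S$, with one extra cell for the outside. Let $\widehat V(S)$ be the largest $\widehat V_\pi(S)$ among these partitions. Run $K=\lceil4/\delta\rceil$ forward steps.

For $|S|\le K$, take $\widetilde\Gamma$ nearest to $\Gamma$. Each coordinate of $(\Gamma-\widetilde\Gamma)\boldsymbol X_S$ has variance at most $n^{-2}$. Its partition therefore satisfies
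$$V(S)-V_\pi(S)\le2L^2s\,(n^{-2}+\delta/\log^2n)+2s\,e^{-(\log n)^2/8}=o(\delta).$$

Every partition has $O(\delta^{-s/2}\log^{2s}n)=o(n\delta^2)$ cells. There are at most $p^K(3n^3)^{sK}$ pairs $(S,\pi)$, and the logarithm of this number is $O(n^{\kappa+\xi})=o(n\delta^2)$. Lemmas 1 and 2 give sufficiency. The running time is $p\,(3n^3)^{sK}n^{O(1)}$, which is $p^{1+o(1)}$ because $\kappa<\xi$. ∎

### B. Preliminaries and Proof of Theorem 3

We use three observations.

**Majorities.** Let $T_1,\dots,T_h$ be independent uniform signs, $U=\sum_iT_i$ and $\psi=\mathrm{sgn}(U)$, with $\mathrm{sgn}(0)=0$. Hölder's inequality gives $E|U|\ge(EU^2)^{3/2}/(EU^4)^{1/2}\ge\sqrt{h/3}$. By symmetry,
$$E(\psi T_i)\ge(3h)^{-1/2}. \tag{B.1}$$

**Embedding.** Each predictor below consists of a *coarse* symbol $F_j\in\{0,\dots,23\}$ and a *fine* symbol $C_j\in\{0,\dots,r-1\}$. We always have $|m|\le1/2$.

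In case (A2)(a), take $r=\lfloor q/24\rfloor\ge q^{1/7}$. In case (A2)(b), take independent uniform $U_j\in[0,1]$ and put
$$X_j=\{2F_j+(C_j+U_j/2)/r\}/48 .$$
This preserves all conditional means. Points with different coarse symbols are at least $1/48$ apart, and points with different fine symbols are at least $1/(96r)$ apart. Hence $m_S$ is $48$-Lipschitz on the support provided that
$$\text{changing only fine symbols changes }m_S\text{ by at most }1/(2r). \tag{B.2}$$
It then extends to the cube with the same constant.

**Normalization.** In Theorems 3 and 4, the inequality $n\le q^{c\Delta}$ forces $\delta\to0$. Replace $k$ by $\min\{k,1/(128\delta)\}$. This strengthens (A1) and (A3), and preserves the assumed lower bounds on $k$ for large $n$. It reduces $\Delta$ by a factor of at most $128$. We may therefore assume $k\delta\le1/128$.

**Proof of Theorem 3.** Let $h=\lfloor k/5\rfloor$, and let $H$ be the largest integer with $4^{-H-1}\ge k\delta$. Then $hH\asymp\Delta$ with absolute constants, and $hH\le p/100$. Fix disjoint sets $G_1,\dots,G_H$ of size $h$, with union $G$.

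Let the predictors be independent, each consisting of a uniform sign $T_i$ and an independent uniform fine symbol $C_i$. For $j\notin G$ and a function $g$ with values $\pm1$, let $Y$ be a sign with conditional mean
$$m=\sum_{l=1}^H2^{-l-1}\,\mathrm{sgn}\Big(\sum_{i\in G_l}T_i\Big)+\sqrt\delta\,g(\boldsymbol C_G)\,T_j .$$
In case (b), take $r=\lfloor1/(4\sqrt\delta)\rfloor$. Then (B.2) holds, and $r\ge q^{1/7}$ for large $n$.

We check (A1). Suppose $G_l$ is the first block not contained in $S$. The terms of $m$ are orthogonal, so
$$R(S)\le\tfrac43\,4^{-l-1}+\delta\le\tfrac53\,4^{-l-1}.$$
For $i\in G_l\setminus S$, (2.1) and (B.1) give
$$\omega(i|S)\ge4^{-l-1}/(3h)\ge\max\{\delta,R(S)/k\}.$$
If instead $G\subseteq S$ and $S$ is insufficient, then $\omega(j|S)=R(S)=\delta$. Thus (A1) holds. Also, every sufficient set contains $j$.

Now choose $j$ and $g$ uniformly at random. For small $c$, we have $r^{hH}\ge n^3$. The $n$ observed values of $\boldsymbol C_G$ are then distinct with probability at least $1-1/n$. On that event, their $g$-values are independent uniform signs, so the law of the data does not depend on $j$. Any procedure returning at most $p/2$ indices therefore includes $j$ with probability at most $(p/2)/(p-hH)+1/n<3/4$. ∎

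### C. Disguising a Parity

A *base* is a random vector $\boldsymbol A\in\{\pm1\}^p$ and a set $D$, with $\chi=\prod_{j\in D}A_j$ uniform. We require that, for every $S$, the sign $\chi$ is either a function of $\boldsymbol A_S$ or independent of it. Call $S$ *blind* in the second case. For uniform $\boldsymbol A$, the blind sets are those not containing $D$.

Fix $\beta\in(0,1]$, $\gamma\in(0,1/4]$, $\rho=\sqrt{1-\gamma}$ and positive integers $r,M,\ell$. We generate two independent blocks.

1. Draw $\boldsymbol A$ and a sign $W$ with $E(W|\boldsymbol A)=\rho\chi$. Draw an independent, possibly constant, $\varepsilon\in[0,1]$. Given these, independently set $B_j=W$ with probability $\varepsilon$ and $B_j=0$ otherwise.

2. Draw a copy $(\boldsymbol A',\chi')$ of the base and independent uniform signs $T_1,\dots,T_p$. Draw a *secret* $\sigma$ in a finite set $\mathcal S$, with a law depending on $(\chi',\boldsymbol T_D)$. Draw an independent uniform $Z\in[M]$. Set $\boldsymbol C=\boldsymbol c(\sigma,Z)$, where $\boldsymbol c$ is a fixed codebook with words in $\{0,\dots,r-1\}^p$.

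Predictor $j$ has coarse symbol $(A_j,B_j,A'_j,T_j)$ and fine symbol $C_j$. Put $\varphi(X_j)=(B_j+T_j)/2$. Given both blocks, let $Y$ be a sign with mean
$$m=(\chi+\beta\chi')/4 .$$

The first block gives every predictor a signal while $S$ is small. The second will give the active predictors a signal once $S$ is large enough to identify the codeword.

Let $R_1(S)=E\,\mathrm{Var}(\chi|\boldsymbol X_S)$ and $R_2(S)=E\,\mathrm{Var}(\chi'|\boldsymbol X_S)$. Independence of the blocks gives
$$16R(S)=R_1(S)+\beta^2R_2(S). \tag{C.1}$$
Both terms vanish if $S$ is not blind. If $S$ is blind, the conditional variance of $\chi$ is $1$ when $\boldsymbol B_S=0$ and $\gamma$ otherwise. Hence
$$R_1(S)=\gamma+\rho^2u(|S|),\qquad u(t)=E(1-\varepsilon)^t. \tag{C.2}$$
In particular, the insufficient sets are exactly the blind sets.

Put $\zeta=6\ell(\log p)/M$. Call the codebook *good* if, for every $S$ with $|S|\ge\ell$, the probability that the drawn word agrees on $S$ with another word is at most $\zeta$.

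**Lemma 3.** Suppose $r^\ell\ge2|\mathcal S|^2M^2$. Take $2n$ examples from the base, with labels flipped at a known rate $\eta\le\gamma/12$. Without knowing $D$, one can transform them in time $O(np)$ into a data set whose law is within total variation distance $1/p+n^2/M$ of a mixture, over good codebooks, of samples of size $n$ from the law above.

*Proof.* Choose all codebook entries independently and uniformly. Fix $S$ of size $\ell$, and list the $N=|\mathcal S|M$ words in order. Given the earlier words, each word repeats one of them on $S$ with probability at most $N/r^\ell$. So at least $t$ repeats occur with probability at most $(N^2/r^\ell)^t\le2^{-t}$.

Take $t=\lceil2\ell\log_2p\rceil$ and a union bound over $S$. With probability at least $1-1/p$, every such $S$ has at most $2(t-1)\le6\ell\log p$ nonunique words. The same then holds for larger sets. Each word is drawn with probability at most $1/M$, so the codebook is good.

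The sampled indices $Z_1,\dots,Z_n$ are distinct except with probability at most $n^2/M$. When they are distinct, averaging over the codebook makes the sampled vectors $\boldsymbol C$ independent, uniform and independent of the other data. The simulator therefore draws $\boldsymbol C$ and $\boldsymbol T$ uniformly and never generates $\sigma$.

For the rest of one row, use two examples $(\boldsymbol A,b)$ and $(\boldsymbol A',b')$. Draw signs $(Y_1,W)$ with mass function
$$\frac14\Big\{1+\frac{\rho yw}2+\Big(\frac y2+\rho w\Big)\frac b{1-2\eta}\Big\}.$$
This is nonnegative because
$$1-2\eta\ge1-\frac\gamma6\ge\frac{1+2\rho}{2+\rho}\ge\frac{2\rho-1}{2-\rho}\ge0 .$$
Averaging over $b$ gives $(1+y\chi/2)(1+\rho w\chi)/4$. Thus, given $\boldsymbol A$, the signs $Y_1$ and $W$ are independent with means $\chi/2$ and $\rho\chi$.

Generate $\boldsymbol B$ from $W$. Draw a sign $Y_2$ with mean $\beta b'/\{2(1-2\eta)\}$, and let $Y$ be $Y_1$ or $Y_2$ with equal probability. Then $Y$ has the required conditional mean. ∎

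**Recovering $D$.** Take the uniform base with $s$ fixed, and let $n^2/M\to0$. Suppose a procedure screens all the laws above that have good codebooks. Apply it to simulated data with the columns randomly permuted, and undo the permutation.

Each $j\in D$ is returned with probability at least $3/4-o(1)$. By symmetry, each $j\notin D$ is returned with probability at most $p/\{2(p-s)\}$. Repeat $O(\log p)$ times with fresh examples, and keep the indices returned in at least 60% of the runs. By Hoeffding's inequality, this recovers $D$ with probability tending to one.

For Theorems 4 and 5, it remains to choose parameters for which Lemma 3 applies and every good codebook gives a law in the stated class.

### D. Proof of Theorem 4

Recall that $k\delta\le1/128$. Set
$$\varepsilon=\frac3k,\quad \beta^2=\gamma=16k\delta,\quad a^2=4800s\varepsilon\le1,\quad \ell=\Big\lceil\frac{\log(\rho^2/\beta^2)}{2\varepsilon}\Big\rceil,\quad M=n^3 .$$
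Then $\ell\asymp\Delta$ with absolute constants, $\ell\le n$, $\zeta\le6/n$ and $\eta=k\delta\le\gamma/12$. Let the secret be a sign with conditional mean
$$(a\chi'-\psi)/4,\qquad\psi=\mathrm{sgn}\Big(\sum_{j\in D}T_j\Big).$$
Although $\chi'$ and $T_j$ are independent, information about $\sigma$ makes them positively correlated, as we now compute.

**The second block.** Fix a blind $S$ and $j\in D\setminus S$. Let $P_\pm$ be the mass functions of $\boldsymbol C_S$ given $\sigma=\pm1$. Define
$$\lambda=\frac{P_+-P_-}{P_++P_-}(\boldsymbol C_S),\qquad\nu=E(\psi|\boldsymbol T_S),\qquad\iota=E(\psi T_j|\boldsymbol T_S).$$
Since $\psi$ is nondecreasing in $T_j$, we have $\iota\ge0$.

Given $(\boldsymbol A'_S,\boldsymbol T_S)$, the sign $\chi'$ is uniform and independent of $\boldsymbol T$. Observing $\boldsymbol C_S$ reweights their law by $1+\lambda(a\chi'-\psi)/4$. This weight has mean $Q=1-\lambda\nu/4\in[3/4,5/4]$. Consequently
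$$E(\chi'|\boldsymbol X_S)=\frac{a\lambda}{4Q},\qquad E(T_j|\boldsymbol X_S)=-\frac{\lambda\iota}{4Q},\qquad E(\chi'T_j|\boldsymbol X_S)=0, \tag{D.1}$$
and so
$$\mathrm{Cov}(\chi',T_j|\boldsymbol X_S)=\frac{a\lambda^2\iota}{16Q^2}\ge0 .$$

The secret is marginally uniform. Hence $(\boldsymbol T_S,\boldsymbol C_S)$ has density $Q$ with respect to the product of its marginals. If $|S|\ge\ell$, then $|\lambda|=1$ whenever the drawn word is unique on $S$, so $E\lambda^2\ge1-\zeta\ge1/2$. By (B.1),
$$E\,\mathrm{Cov}(\chi',T_j|\boldsymbol X_S)\ge\frac a{20}\,E\lambda^2\,E\iota\ge\frac a{40\sqrt{3s}}=\sqrt\varepsilon. \tag{D.2}$$
Applying (2.1) to $\chi'$ gives $R_2(S)-R_2(S+j)\ge\varepsilon$ for $|S|\ge\ell$.

**Condition (A3).** Write $u=(1-\varepsilon)^{|S|}$ and $x=\max(\rho^2u,\beta^2)$. By (C.1) and (C.2), $16R(S)\le3x$. Whether or not $S+j$ is blind,
$$R_1(S)-R_1(S+j)\ge\varepsilon\rho^2u .$$
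If $|S|<\ell$, then $\rho^2u\ge\rho^2e^{-2\varepsilon(\ell-1)}\ge\beta^2$. If $|S|\ge\ell$, the second block contributes at least $\varepsilon\beta^2$ to $16\,\omega(j|S)$. In both cases $16\,\omega(j|S)\ge\varepsilon x$. Therefore
$$\omega(j|S)\ge\max\{3\delta,R(S)/k\}.$$

Independence of the blocks also gives
$$8E\,\mathrm{Cov}\{Y,\varphi(X_j)|\boldsymbol X_S\}=\varepsilon\rho u+\beta E\,\mathrm{Cov}(\chi',T_j|\boldsymbol X_S).$$
Both terms are nonnegative. For $|S|<\ell$, the first is at least $\varepsilon\beta^2=48\delta$. For $|S|\ge\ell$, the second is at least $\sqrt{48\delta}\ge48\delta$ by (D.2). This proves (A3).

**Condition (A2).** Case (a) holds by the choice of $r$ in Appendix B. For case (b), fine symbols affect $m_S$ only when $S$ is blind, and only through $E(\chi'|\boldsymbol X_S)$. By (D.1), this expectation is at most $a/3$ in absolute value. So fine symbols change $m_S$ by at most $a\beta/6=80\sqrt{s\delta}$. Thus (B.2) holds with $r=\lfloor1/(160\sqrt{s\delta})\rfloor$, and $r\ge q^{1/7}$ for large $n$.

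In both cases, $r\ge q^{1/7}$ and $\ell\asymp\Delta$. For a sufficiently small absolute $c$, the assumption $n\le q^{c\Delta}$ gives $r^\ell\ge8n^6$. Lemma 3 applies. ∎

### E. Proof of Theorem 5

Set
$$\ell=\lceil3\sqrt{\log_2p}\,\rceil,\quad r=2^\ell,\quad\beta^2=4^{-\ell}/2,\quad\gamma=4^{-s}\beta^2,\quad M=p^4 .$$
Let $\varepsilon=3/4$ with probability $1-\gamma$, and $\varepsilon=1/p$ otherwise. The secret is $\sigma=(\sigma_j)_{j\in D}$. Independently for each $j$, it has $\sigma_j=\chi'T_j$ with probability $3/4$ and $\sigma_j=0$ otherwise.

For large $p$, we have $r^\ell\ge p^9\ge2\cdot9^sM^2$, $\zeta\le p^{-3}$ and $\delta\le\gamma/16$. So Lemma 3 applies with $\eta=\delta$. Fine symbols change $m_S$ by at most $\beta/2\le1/(2r)$, which gives (A2)(b).

Suppose $S$ is blind and $\sigma$ is known. Then $\chi'$ is determined if some $j\in S\cap D$ has $\sigma_j\ne0$, and is uniform otherwise. Goodness of the codebook therefore gives
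$$0\le R_2(S)-4^{-|S\cap D|}\le\zeta\qquad\text{for blind }S\text{ with }|S|\ge\ell. \tag{E.1}$$

For distinct $i,j\notin S$, put $t=|S|$ and
$$\partial R=R(S)-R(S+i)-R(S+j)+R(S+i+j).$$
Submodularity of $V$ means that always $\partial R\ge0$. If $S+i$ or $S+j$ is sufficient, this follows from monotonicity of $R$. Assume both are blind. We always have $\partial R_2\ge-1$, and two cases remain.

*Case 1: $S+i+j$ is blind.* By (C.2),
$$\partial R_1=\rho^2E\{\varepsilon^2(1-\varepsilon)^t\}\ge4^{-t-1}+\gamma/(4p^2).$$
If $t\ge\ell$, then (E.1) gives $\partial R_2\ge-2\zeta$.

*Case 2: $S+i+j$ is sufficient.* Here $i,j\in D$ and $|S\cap D|=s-2$. By (C.2),
$$\partial R_1=-\gamma+\rho^2\{u(t)-2u(t+1)\}\ge4^{-t-1}-2\gamma .$$
If $t\ge\ell$, then (E.1) gives $\partial R_2\ge8\cdot4^{-s}-2\zeta$.

Now apply (C.1). For $t<\ell$, both cases give
$$16\,\partial R\ge4^{-\ell}-2\gamma-\beta^2\ge0 .$$
For $t\ge\ell$, Case 1 gives $16\,\partial R\ge\gamma/(4p^2)-2\zeta\beta^2$, and Case 2 gives $16\,\partial R\ge6\gamma-2\zeta\beta^2$. Both bounds are nonnegative for large $p$. Hence $V$ is submodular.

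Finally, for $j\in D\setminus S$, submodularity and (C.2) give
$$\omega(j|S)\ge R([p]\setminus\{j\})\ge\gamma/16\ge\delta .$$
The law therefore belongs to the stated class. ∎

### F. Proof of Theorem 6

We use the following result of Bhattacharyya et al. (2021; Section 5 of the arXiv version). The input is a list of vectors $v_1,\dots,v_{p_0}$ over $\mathbb F_2$, a target $y\ne0$ and a parameter $w$. For every constant $\theta\ge1$, it is W[1]-hard, allowing randomized reductions, to distinguish the following two cases:

- $y$ is a sum of at most $w$ listed vectors;
- $y$ is not a sum of at most $\theta w$ listed vectors.

Decreasing $c_0$ shrinks the class of laws, so we may assume $1/(128\delta)\ge14400s$. Fix $\theta\ge\max(1,4C_0/c_0)$. Given an instance, take the smallest sufficiently large $p$ with $s\ge w$ and $p\ge sp_0$. This $p$ is at most $p_0^2$ plus a computable function of $w$.

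Place $\lfloor s/w\rfloor$ copies of the instance on disjoint coordinates, concatenate their targets, and pad the list to length $p$ with zero vectors. Keep the notation $v_j,y$ for the new instance. In the first case, $y=\sum_{j\in D}v_j$ for some $D$ with $|D|\le s$. In the second case, spanning $y$ requires more than $\theta s/2\ge C_0\log n$ vectors.

For a uniform vector $U$ over $\mathbb F_2$, put $A_j=(-1)^{\langle v_j,U\rangle}$ and $\chi=(-1)^{\langle y,U\rangle}$. These labeled examples can be generated in polynomial time. In the first case they form a base, whose blind sets are those that do not span $y$.

The categorical part of Appendix D applies to this base with $k$ replaced by $1/(128\delta)$, since that part did not use that $s$ is fixed. Run the simulator of Lemma 3 with $\eta=0$, and then run the screening procedure. Accept if its output has at most $C_0\log n$ indices and spans $y$. We accept with probability at least $3/4-o(1)$ in the first case, and never in the second. This is a randomized fixed-parameter algorithm for a W[1]-hard problem. ∎
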